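\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The depth a scattering network needs is governed by the heat dimension of its domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
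On a graph with $n$ vertices, the known estimates need on the order of $n$ layers to guarantee that a scattering network has extracted half of the energy of its input. We determine when far fewer layers suffice. To any domain with a Laplacian we attach a number $d$, its heat dimension. We prove that wavelet scattering has exponential energy decay on Sobolev inputs, uniformly in the size of the averaging window, if and only if $d<\infty$. This covers all closed manifolds, and it singles out the virtually nilpotent groups among the finitely generated ones. For every finite connected graph, the worst-case depth lies between two fixed powers of $e^d\log n$, up to constants. It has order exactly $\log n$ when $d$ is bounded, whereas on certain weighted trees of bounded degree every spectral filter bank needs order $n^{1-\eps}$ layers.
\end{abstract}

\section{Introduction}

A scattering network alternates a bank of filters with the modulus and reads off an average in each layer \cite{Mallat}. Only finitely many layers can be computed, so one needs to know how much of the input energy has not yet been read off at depth $N$. Experiments on images suggest that few layers are enough \cite{BM}. The architecture is now also used on graphs, manifolds and general measure spaces \cite{Gama,ZL,Perlmutter,Chew}. We ask on which of these domains a shallow network captures the energy, and how the necessary depth grows with the size of the domain.

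\subsection{Prior work}

On $\R^k$, Mallat \cite{Mallat} proved energy conservation for admissible wavelets. Exponential decay for Sobolev inputs was obtained under conditions on the Fourier transforms of the filters \cite{Waldspurger,WGB,FG}, and for all inputs in time-frequency scattering \cite{CL}. For wavelets, some regularity of the input is necessary \cite{FG}. Recently, Getter \cite{Getter26} proved energy conservation on locally compact abelian groups for every Parseval bank whose low-pass filter does not vanish at the origin. He also showed that the decay need not be exponential in this generality.

Less is known beyond abelian groups. For graphs with $n$ vertices, Zou and Lerman \cite{ZL} obtained the rate $(1-2/n)^N$; see also \cite{Perlmutter}. Our starting point is \cite{Getter25}, where Getter extends this argument to general feature extractors and deduces that every digital implementation of a scattering network has exponential decay. On graphs, these rates guarantee a fixed share of the energy only at a depth of order $n$, and they give nothing in the continuum limit. We know of no earlier bound for wavelets on non-Euclidean domains whose rate is independent of both the resolution and the averaging window.

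\subsection{Our contributions}

The \emph{heat dimension} of a Laplacian $\Delta$ is the least $d$ such that $t^{d/2}\ip{e^{-t\Delta}g,g}$ is nondecreasing in $t$ for every $g\ge0$. We show that this number decides the question.

Finite heat dimension implies exponential decay for all filters that commute with the diffusion and separate distant frequencies (Theorem~\ref{thm:main}). The filters may be discontinuous and may change from layer to layer. Conversely, if the heat dimension is infinite, no continuous wavelet has exponential decay uniformly in the window (Theorem~\ref{thm:converse}). On every connected graph with $n$ vertices, the worst-case depth $N(G)$ satisfies
\[
c\max\{e^{cd},\log n\}\le N(G)\le Ce^{Cd}\log n
\]
with absolute constants (Theorem~\ref{thm:graph}). For bounded $d$, this lowers the known depth from $n$ to the optimal $\log n$. Without a geometric hypothesis, the bounds of \cite{ZL,Getter25} are almost sharp (Theorem~\ref{thm:tree}). We also characterize uniform energy conservation on arbitrary domains, which carries the main theorem of \cite{Getter26} beyond abelian groups (Theorem~\ref{thm:cons}).

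Several ingredients are classical. The modulus lowers the Dirichlet energy, by the first Beurling--Deny criterion. The definition of heat dimension is an integrated form of the Li--Yau inequality \cite{LY}. The principle that nonnegative signals cannot avoid low frequencies goes back to Wiener \cite{Shapiro} and underlies \cite{Mallat,Waldspurger,CL,Getter26}. Taking square roots to make a fluctuating martingale decay is Kakutani's device \cite{Kakutani}. The new step combines these in a concave functional of the spectral measure that contracts in every layer.

\section{Information retention on domains with a diffusion}

\subsection{The model}

We use the framework of \cite{Getter25}, with the modulus as nonlinearity. For $\ell\ge0$, let $\Hc^{(\ell)}$ be the complex $L^2$-space of a $\sigma$-finite measure space, with a bounded output operator $A^{(\ell)}$ on it. For $\ell\ge1$, let $\Lc^{(\ell)}$ be a countable family of linear operators $\Hc^{(\ell-1)}\to\Hc^{(\ell)}$ with
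\begin{equation}\label{eq:frame}
\norm{A^{(\ell-1)}h}^2+\sum_{L\in\Lc^{(\ell)}}\norm{Lh}^2\le\norm h^2 .
\end{equation}
For a path $p=(L_1,\dots,L_N)$ with $L_\ell\in\Lc^{(\ell)}$, put
\[
U[p]f=|L_N\cdots|L_2|L_1f||\cdots|.
\]
The residual energy is
\[
W_N(f)=\sum_{|p|=N}\norm{U[p]f}^2,\qquad W_0(f)=\norm f^2.
\]
It is nonincreasing in $N$. Each layer is nonexpansive, so $W_N^{1/2}$ is $1$-Lipschitz. If \eqref{eq:frame} is an equality, the outputs at depth $N$ have energy $W_N-W_{N+1}$, and the network conserves energy exactly when $W_N\to0$.

A \emph{Laplacian} is a self-adjoint operator $\Delta\ge0$ whose heat semigroup $P_t=e^{-t\Delta}$ preserves nonnegativity. Examples are Laplace--Beltrami operators, sub-Laplacians, and weighted or normalized graph Laplacians. Let $\nu_h(B)=\norm{\one_B(\Delta)h}^2$ be the spectral measure of $h$, and write
\[
Z_h(t)=\int e^{-tx}\,d\nu_h(x),\qquad \E(h)=\int x\,d\nu_h(x).
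\]
Thus $Z_h(t)=\norm{P_{t/2}h}^2$. Since $|P_th|\le P_t|h|$ and $\E(h)=\lim_{t\downarrow0}(\norm h^2-Z_h(t))/t$,
\begin{equation}\label{eq:modulus}
Z_{|h|}\ge Z_h,\qquad \E(|h|)\le\E(h).
\end{equation}

Throughout, each $\Hc^{(\ell)}$ carries a Laplacian $\Delta^{(\ell)}$, and we assume $LP_t^{(\ell-1)}=P_t^{(\ell)}L$ for $L\in\Lc^{(\ell)}$. Then $L$ also intertwines the spectral projections, so $\nu_{Lh}(B)=\norm{L\one_B(\Delta^{(\ell-1)})h}^2$. By \eqref{eq:frame},
\begin{equation}\label{eq:measures}
\sum_{L\in\Lc^{(\ell)}}\nu_{Lh}\le\nu_h .
\end{equation}

Convolutions on $\R^k$ and on compact Lie groups are of this kind. Our main examples are \emph{spectral networks}. Here all layers share one space and one Laplacian, and
\[
A=\chi(\Delta),\quad \Lc=(\psi_j(\Delta))_j,\quad |\chi|^2+\sum_j|\psi_j|^2=1,
\]
with Borel functions that may depend on the layer.

\subsection{Energy conservation}

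Define the \emph{positive spectrum} $\sigma_+(\Delta)$ as the set of $\lambda\ge0$ for which there are unit vectors $g_k\ge0$ whose spectral measures converge weakly to the point mass at $\lambda$. These are the frequencies at which the modulus can fail to act. Let $\mathcal B=\{f:\norm f^2+\E(f)\le1\}$.

\begin{theorem}\label{thm:cons}
Let all layers share the Laplacian $\Delta$, and let $\chi$ be continuous on $[0,\infty)$ with $|\chi|\le1$.

(a) Suppose that $\chi$ has no zero in $\sigma_+(\Delta)$ and that $\norm{A^{(\ell)}h}\ge\norm{\chi(\Delta)h}$ for all $\ell,h$. Then $\sup_{\mathcal B}W_N\to0$, and $W_N(f)\to0$ for every $f\in L^2$.

(b) Suppose that $\chi(\lambda)=0$ for some $\lambda\in\sigma_+(\Delta)$. Then every spectral network with output $\chi(\Delta)$ and a fixed bank of continuous filters has $\sup_{\mathcal B}W_N\ge1/(1+\lambda)$ for all $N$.
\end{theorem}
\begin{proof}
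See Appendix~\ref{app:cons}.
\end{proof}

\subsection{Heat dimension and the rate of decay}

\begin{definition}
The heat dimension $d(\Delta)\in[0,\infty]$ is the infimum of all $d\ge0$ such that $t\mapsto t^{d/2}Z_g(t)$ is nondecreasing on $(0,\infty)$ for every nonnegative $g\in L^2$.
\end{definition}

The Gaussian kernel shows that $d(\Delta)=k$ on $\R^k$. In general, $\log Z_g$ is convex for $g\ne0$, so $u_g=-Z_g'/Z_g$ is nonincreasing, and
\[
d(\Delta)=2\sup\{t\,u_g(t):t>0,\ g\ge0,\ g\neq0\}.
\]
Since $\frac t2u_g(t)\le\log(Z_g(t/2)/Z_g(t))$, we have
\begin{equation}\label{eq:doubling}
d(\Delta)\le4\log\ \sup_{t>0,\ 0\ne g\ge0}\frac{Z_g(t)}{Z_g(2t)} .
\end{equation}

Finite heat dimension forces $\sigma_+(\Delta)\subseteq\{0\}$, because $t^{d/2}e^{-\lambda t}$ is not monotone for $\lambda>0$. Hence Theorem~\ref{thm:cons} contains \cite[Theorem 1.4]{Getter26}. By \cite[Theorem 1.6]{Getter26}, an exponential rate requires a condition on the filters even on $\R$. Ours asks only that the bank roughly tell distant frequencies apart.

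\begin{assumption}\label{ass:sep}
There are a ratio $Q\ge1$ and a cutoff $\lambda_0>0$ with the following property. For all $\ell\ge1$ and $\lambda>0$, there is a partition $\Lc^{(\ell)}=\Lc_-\cup\Lc_+$, with $\Lc_-=\emptyset$ if $\lambda\le\lambda_0$, such that
\begin{align*}
\sum_{L\in\Lc_+}\norm{Lh}^2&\le\tfrac13\norm h^2&&\text{if $\nu_h$ lives on }[0,\lambda],\\
\sum_{L\in\Lc_-}\norm{Lh}^2&\le\tfrac13\norm h^2&&\text{if $\nu_h$ lives on }(Q\lambda,\infty).
\end{align*}
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:sep} hold, and let $1\le d<\infty$ satisfy $d(\Delta^{(\ell)})\le d$ for all $\ell$. Put $\theta=1-(2100Q)^{-d-1}$. For $N\ge1$ and $\E(f)<\infty$,
\begin{equation}\label{eq:main}
W_N(f)\le\theta^{N-1}\max\Big\{\norm f^2,\ 8\norm f\sqrt{\E(f)/\lambda_0}\Big\}.
\end{equation}
For every $f\in\Hc^{(0)}$,
\begin{equation}\label{eq:tail}
W_N(f)^{\frac12}\le\nu_f\big((\lambda_0\theta^{1-N},\infty)\big)^{\frac12}+3\theta^{\frac{N-1}4}\norm f .
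\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The mechanism is as follows. Choose a path at random, with probability proportional to its energy. In a Parseval network, the mean frequency $\E(g)/\norm g^2$ of the propagated signal $g$, set to zero upon output, is a nonnegative supermartingale. Finite heat dimension prevents the spectrum of $g\ge0$ from being narrow, so the next layer splits $g$ into pieces with different spectra. A concave measure of frequency therefore loses a fixed proportion in each layer. We never need to quantify the effect of a single modulus.

By \eqref{eq:tail}, the decay is exponential for $f$ in the domain of any positive power of $\Delta^{(0)}$. A bound of this type was proved for wavelets on $\R$ by Waldspurger \cite{Waldspurger}. We have not optimized the constants, and they are too large for numerical predictions.
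\end{remark}

\subsection{Necessity of finite heat dimension}\label{sec:converse}

Call $\psi:[0,\infty)\to\C$ a \emph{continuous wavelet} if it is continuous on $(0,\infty)$, $\psi(0)=0$, and $\sum_{j\in\Z}|\psi(2^{-j}x)|^2=1$ for $x>0$. The standard example is the diffusion wavelet $\psi(x)=(e^{-x}-e^{-2x})^{1/2}$, cf.\ \cite{Perlmutter,Chew}. Put
\[
\chi(x)=\Big(1-\sum_{j\ge0}|\psi(2^{-j}x)|^2\Big)^{1/2}.
\]
For $a>0$, let $W_N^a$ be the residual energy of the network with output $\chi(\Delta/a)$ and filters $\psi(2^{-j}\Delta/a)$, $j\ge0$. Small $a$ corresponds to a large averaging window. The worst case over all windows is
\[
w_N=\sup_{a\in2^{\Z}}\ \sup\{W_N^a(f):\norm f^2+\E(f)/a\le1\}.
\]

\begin{theorem}\label{thm:converse}
Let $\Delta$ be any Laplacian.

(a) For every continuous wavelet,
\[
\limsup_{N\to\infty}w_N^{1/N}<1\quad\Longleftrightarrow\quad d(\Delta)<\infty .
\]
If $d(\Delta)=\infty$ and $\psi$ has bounded support, then $\inf_Nw_N>0$.

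(b) Let $0<\delta<d(\Delta)$. There are $a>0$ and a unit vector $g$ with $\E(g)\le2a$ such that the Shannon filters $\one_{(2^ja,2^{j+1}a]}(\Delta)$, $j\ge0$, give
\[
W_N(g)>\tfrac12\quad\text{for all }N\le\tfrac17e^{\delta/144}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\begin{remark}
By (a), uniform exponential decay is a property of the domain alone: it holds for all continuous wavelets or for none. The bank in (b) has ratio $2$ and cutoff $a$. Thus the exponential dependence on $d$ in Theorem~\ref{thm:main} is unavoidable on every domain.
\end{remark}

\section{Information retention on manifolds, groups and graphs}

\subsection{Domains of finite heat dimension}

We write $p_t(x,y)$ for the symmetric kernel of $P_t$. Graphs carry the counting measure and the Laplacian $\Delta f(x)=\sum_yw_{xy}(f(x)-f(y))$, with unit edge weights unless stated otherwise.

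\begin{proposition}\label{prop:geometry}
(a) A complete $k$-dimensional Riemannian manifold with nonnegative Ricci curvature has $d(\Delta)\le k$.

(b) The periodic grid $(\Z/m\Z)^k$ has $d(\Delta)\le2k$ for all $m\ge3$.

(c) Let $(M,\rho,\mu)$ be a metric measure space whose ball volumes are finite, positive, and satisfy $V(x,R)\le C_0(R/r)^kV(x,r)$ for $r\le R$. Suppose that $\int p_t(x,y)\,d\mu(x)=1$ and
\begin{equation}\label{eq:upper}
p_t(x,y)\le\frac{C_0}{V(y,r_t)}\Big(1+\frac{\rho(x,y)}{r_t}\Big)^{-2k-1}
\end{equation}
for all $t>0$, where $0<r_{2t}\le C_0r_t$. Then $d(\Delta)$ is bounded in terms of $C_0$ and $k$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:geometry}.
\end{proof}

\begin{remark}
On a doubling space, Gaussian and sub-Gaussian upper bounds imply \eqref{eq:upper}. Part (c) therefore applies to closed connected manifolds, and more generally to complete manifolds with volume doubling and a scale-invariant Poincar\'e inequality \cite{SC}. It also applies to bounded-degree graphs with these two properties \cite{Delmotte}, to sub-Laplacians on Lie groups of polynomial growth \cite{VSC}, and to the Sierpi\'nski gasket \cite{BP}.
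\end{remark}

We do not have a purely metric description of finite heat dimension in general. For groups, both of our criteria become algebraic.

\begin{corollary}\label{cor:groups}
Consider a Cayley graph of an infinite group $\Gamma$ with a finite symmetric generating set.

(a) All spectral networks with a fixed continuous output filter $\chi$ satisfying $\chi(0)\ne0$ conserve energy if and only if $\Gamma$ is amenable.

(b) For any continuous wavelet, $w_N$ decays exponentially if and only if $\Gamma$ is virtually nilpotent.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:groups}.
\end{proof}

\subsection{The depth of a digital implementation}

Let $G$ be a connected graph with $n\ge2$ vertices. A spectral network on $G$ is \emph{nonwindowed} if $\chi=\one_{\{0\}}$, so that its output operator is the projection $\Pi$ onto the constants. Let $N(G)$ be the least $N$ such that $W_N(f)\le\frac12\norm f^2$ for all $f$ and all nonwindowed spectral networks satisfying Assumption~\ref{ass:sep} with $Q=6$. This class contains the diffusion wavelets and the Shannon wavelets, taken over all scales $j\in\Z$.

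\begin{theorem}\label{thm:graph}
There are absolute constants $c,C>0$ such that every connected simple graph with $n\ge2$ vertices and heat dimension $d$ satisfies
\[
c\max\{e^{cd},\log n\}\le N(G)\le Ce^{Cd}\log n .
\]
The lower bound $c\log n$ already holds for diffusion wavelets.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:graph}.
\end{proof}

In particular, diffusion scattering needs a depth of order exactly $\log n$ on any family of graphs with bounded heat dimension. For a general family, $N(G)$ is polylogarithmic in $n$ if and only if $d=O(\log\log n)$. Our last result shows that bounded degree is not enough, however the filters are designed.

\begin{theorem}\label{thm:tree}
For each $\eps\in(0,1)$ there are arbitrarily large trees, with degrees bounded in terms of $\eps$ and edge weights in $[\frac14,1]$, that carry a unit vector $\varphi$ with the following property. If the tree has $n$ vertices, every nonwindowed spectral network satisfies
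\[
W_N(\varphi)>\tfrac12\quad\text{for all }N\le n^{1-\eps}/200 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

Thus the linear depth guaranteed by \cite{ZL,Getter25} cannot be replaced by any smaller power of $n$, even on weighted trees of bounded degree.

\section{Appendix}

The following lemma says that a nonnegative approximate eigenfunction stalls the network.

\begin{lemma}\label{lem:stall}
Consider a spectral network with the same bank $\Psi(x)=(\psi_j(x))_j\in\ell^2$ in every layer. Let $g\ge0$ be a unit vector, let $\lambda\ge0$, and put $\eta^2=\int\norm{\Psi(x)-\Psi(\lambda)}^2\,d\nu_g(x)$. Then
\[
W_N(g)^{1/2}\ge\norm{\Psi(\lambda)}^N-N\eta .
\]
\end{lemma}
\begin{proof}
Since $g\ge0$, the families $(|\psi_j(\Delta)g|)_j$ and $(|\psi_j(\lambda)|g)_j$ are at distance at most $\eta$ in $\ell^2(L^2)$. The map $W_{N-1}^{1/2}$ is homogeneous and $1$-Lipschitz. Hence $W_N(g)^{1/2}\ge\norm{\Psi(\lambda)}W_{N-1}(g)^{1/2}-\eta$. Now iterate, using $\norm{\Psi(\lambda)}\le1$.
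\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

(a) We claim that for each $R$ there is $c_R>0$ such that $\norm{\chi(\Delta)g}^2\ge c_R\norm g^2$ whenever $g\ge0$ and $\E(g)\le R\norm g^2$.

Otherwise there are unit vectors $g_k\ge0$ with $\E(g_k)\le R$ and $\chi(\Delta)g_k\to0$. Their spectral measures are tight. Along a subsequence they converge weakly to a probability measure $\nu$ with $\int|\chi|^2d\nu=0$. In particular, $\chi$ vanishes at $\lambda=\min\operatorname{supp}\nu$. For fixed $t$, the spectral measures of the nonnegative unit vectors $P_{t/2}g_k/\norm{P_{t/2}g_k}$ converge to the normalization of $e^{-tx}d\nu(x)$. As $t\to\infty$, this measure converges to the point mass at $\lambda$. A diagonal argument gives $\lambda\in\sigma_+(\Delta)$, a contradiction.

Let $f\in\mathcal B$ and $N\ge1$. By \eqref{eq:modulus} and \eqref{eq:measures}, $\sum_{|p|=N}\E(U[p]f)\le1$. The paths with $\E(U[p]f)>(2/\eps)\norm{U[p]f}^2$ therefore carry energy at most $\eps/2$. So $W_N(f)\ge\eps$ implies
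\[
W_N(f)-W_{N+1}(f)\ge c_{2/\eps}\,\eps/2 .
\]
This can happen for only boundedly many $N$, uniformly in $f\in\mathcal B$. The statement for all $f\in L^2$ follows by density and the Lipschitz property of $W_N^{1/2}$.

(b) Take $g_k$ as in the definition of $\sigma_+(\Delta)$. After replacing $g_k$ by $P_1g_k/\norm{P_1g_k}$, we also have $\E(g_k)\to\lambda$. The map $\Psi$ is continuous into $\ell^2$, because its coordinates and its norm are continuous. Moreover $\norm{\Psi(\lambda)}=1$. Lemma~\ref{lem:stall} gives $W_N(g_k)\to1$ for each $N$. It remains to divide $g_k$ by $(1+\E(g_k))^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1: A concave functional.} Let $\nu$ be a finite measure on $[0,\infty)$ with mass $m>0$, first moment $E<\infty$ and Laplace transform $Z$. Put
\[
F_1(\nu)=\sqrt{mE},\qquad F_2(\nu)=\int_0^\infty\Big(m-\frac{Z(t)^2}m\Big)\frac{dt}{t^{3/2}},
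\]
and let $F_i(0)=0$ and $F=F_1+F_2$. Both $F_i$ are nonnegative. By the Cauchy--Schwarz inequality they are superadditive:
\begin{equation}\label{eq:super}
\sum_kF_i(\nu_k)\le F_i(\nu)\quad\text{whenever }\sum_k\nu_k\le\nu .
\end{equation}
Jensen's inequality gives $Z(t)\ge me^{-tE/m}$. Since $\int_0^\infty(1-e^{-bt})t^{-3/2}dt=2\sqrt{\pi b}$, we get $F_2\le2\sqrt{2\pi}F_1$, and so
\begin{equation}\label{eq:compare}
F_1\le F\le7F_1 .
\end{equation}
Finally, \eqref{eq:modulus} shows that $F(\nu_{|h|})\le F(\nu_h)$.

\emph{Step 2: One layer contracts $F$ on nonnegative signals.} Let $g\in\Hc^{(\ell-1)}$ with $g\ge0$ and $\E(g)<\infty$. We claim that
\begin{equation}\label{eq:contract}
\sum_{L\in\Lc^{(\ell)}}F(\nu_{Lg})\le\theta F(\nu_g).
\end{equation}
Write $\nu=\nu_g$. If $E=0$, both sides vanish by \eqref{eq:measures}, \eqref{eq:super} and \eqref{eq:compare}. Otherwise, rescale $g$ and rescale all Laplacians by a common factor, so that $m=E=1$. This multiplies both sides of \eqref{eq:contract} by the same number and changes neither $Q$ nor $d$. By \eqref{eq:compare}, it suffices to show that the loss $F(\nu)-\sum_LF(\nu_{Lg})$ is at least $7(1-\theta)$. The losses in $F_1$ and in $F_2$ are both nonnegative, so it is enough to bound one of them.

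Apply Assumption~\ref{ass:sep} with $\lambda=1/(10Q)$. Let $\nu_\pm=\sum_{L\in\Lc_\pm}\nu_{Lg}$, with masses $m_\pm$, first moments $E_\pm$ and Laplace transforms $Z_\pm$. Then $\nu_++\nu_-\le\nu$. Moreover, $\nu_+\le\nu/3$ on $[0,\lambda]$ and $\nu_-\le\nu/3$ on $(\frac1{10},\infty)$. It follows that
\begin{equation}\label{eq:Eminus}
E_-\le\frac13+\frac23\int_{[0,1/10]}x\,d\nu\le\frac25 .
\end{equation}
Since $g\ge0$, we have $Z(t/2)\le2^{d/2}Z(t)$. Thus, for $t\ge T:=60Qd$,
\begin{align*}
\int_{(\lambda,\infty)}e^{-tx}d\nu&\le e^{-t\lambda/2}Z(t/2)\\
&\le e^{-3d}2^{d/2}Z(t)\le\tfrac1{10}Z(t).
\end{align*}
Consequently,
\begin{equation}\label{eq:Zplus}
Z_+(t)\le\big(\tfrac13+\tfrac23\cdot\tfrac1{10}\big)Z(t)=\tfrac25Z(t),\qquad t\ge T.
\end{equation}

Suppose first that $m_+\le\frac12$. Write $m_+=\sin^2\alpha$ and $E_-=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/4]$. By \eqref{eq:super} and \eqref{eq:Eminus},
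\begin{align*}
\sum_LF_1(\nu_{Lg})&\le\sqrt{m_+(1-E_-)}+\sqrt{(1-m_+)E_-}\\
&=\sin(\alpha+\beta)\le\sqrt{\tfrac3{10}}+\sqrt{\tfrac15}<\tfrac{199}{200}.
\end{align*}
The loss in $F_1$ is thus at least $1/200\ge7(1-\theta)$.

Suppose next that $m_+>\frac12$. By \eqref{eq:Zplus}, $\nu_+\neq\nu$, so $m_+<1$. By \eqref{eq:super}, the loss in $F_2$ is at least
\begin{align*}
&F_2(\nu)-F_2(\nu_+)-F_2(\nu-\nu_+)\\
&\quad=\int_0^\infty\frac{(m_+Z-Z_+)^2}{m_+(1-m_+)}\frac{dt}{t^{3/2}}
\ge\frac1{25}\int_T^\infty Z^2\frac{dt}{t^{3/2}} .
\end{align*}
Here we used $m_+Z-Z_+\ge Z/10$ on $[T,\infty)$. For $t\ge d/2$, the definition of heat dimension and Jensen's inequality give
\[
Z(t)^2\ge\Big(\frac d{2t}\Big)^dZ(d/2)^2\ge\Big(\frac d{2et}\Big)^d.
\]
Using $(d+\frac12)\sqrt d\le\frac32\,2^d$, we find that the loss is at least
\[
\frac{(120eQ)^{-d}}{25(d+\frac12)\sqrt{60Qd}}\ge\frac{7\,(653Q)^{-d}}{2034\sqrt Q}\ge7(1-\theta).
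\]
This proves \eqref{eq:contract}.

\emph{Step 3: Iteration.} Use \eqref{eq:super} in the first layer and \eqref{eq:contract} in all later layers, where the signals are nonnegative. The modulus does not increase $F$, so
\[
\sum_{|p|=N}F(\nu_{U[p]f})\le7\theta^{N-1}\norm f\,\E(f)^{1/2},\qquad N\ge1 .
\]
Every measure as in Step 1 satisfies
\[
\nu((\lambda_0,\infty))\le\min\{m,E/\lambda_0\}\le F(\nu)/\sqrt{\lambda_0}.
\]
Let $K$ be the maximum in \eqref{eq:main}. Assumption~\ref{ass:sep} at $\lambda=\lambda_0$ yields
\begin{align*}
W_{N+1}(f)&\le\tfrac13W_N(f)+\tfrac23\sum_{|p|=N}\nu_{U[p]f}((\lambda_0,\infty))\\
&\le\tfrac13W_N(f)+\tfrac7{12}K\theta^{N-1}.
\end{align*}
Since $W_1(f)\le K$ and $\frac{11}{12}\le\theta$, induction proves \eqref{eq:main}.

For \eqref{eq:tail}, let $f'$ be the spectral projection of $f$ onto $[0,\lambda_0\theta^{1-N}]$. By \eqref{eq:main}, $W_N(f')\le8\theta^{(N-1)/2}\norm f^2$. Now use $W_N(f)^{1/2}\le\norm{f-f'}+W_N(f')^{1/2}$. \qed

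\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

We first show that a large heat dimension produces nonnegative signals with a narrow spectrum.

\begin{lemma}\label{lem:narrow}
Let $0<\delta<d(\Delta)$ and $0<\eps\le\frac16$. There are $\lambda>0$ and a unit vector $g\ge0$ with $\E(g)\le\frac65\lambda$ such that $\nu_g$ has mass at most $2e^{-\eps^2\delta/2}$ outside $((1-\eps)\lambda,(1+4\eps)\lambda)$.
\end{lemma}
\begin{proof}
Choose $h\ge0$ and $t_1>0$ with $t_1u_h(t_1)>\delta/2$. By dominated convergence, $tu_h(t)\to0$ as $t\downarrow0$. Hence $tu_h(t)$ attains its maximum over $(0,t_1]$ at some $\tau$. Put $\lambda=u_h(\tau)$, so that $\tau\lambda>\delta/2$. Since $u_h$ is nonincreasing,
\[
\lambda\le u_h(t)\le\lambda\tau/t,\qquad0<t\le\tau .
\]
In particular, $\lambda\le u_h\le(1+3\eps)\lambda$ on $[(1-2\eps)\tau,\tau]$.

Let $s=(1-\eps)\tau$ and $g=P_{s/2}h/\norm{P_{s/2}h}$. Then $\E(g)=u_h(s)\le\frac65\lambda$, and
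\begin{align*}
\int e^{-\eps\tau x}d\nu_g&=\frac{Z_h(\tau)}{Z_h(s)}\le e^{-\eps\tau\lambda},\\
\int e^{\eps\tau x}d\nu_g&=\frac{Z_h(s-\eps\tau)}{Z_h(s)}\le e^{\eps(1+3\eps)\tau\lambda}.
\end{align*}
By Markov's inequality, each of the two tails has mass at most $e^{-\eps^2\tau\lambda}$.
\end{proof}

(a) By Dini's theorem, $\sum_j|\psi(2^{-j}x)|^2$ converges uniformly on $[1,2]$. Hence $\chi(x)\to1$ as $x\to0$ and $\chi(x)\to0$ as $x\to\infty$. Choose $0<x_0<x_1$ with $\chi^2\ge\frac23$ on $[0,x_0]$ and $\chi^2\le\frac13$ on $[x_1,\infty)$.

Given $\lambda>0$, let $k\ge0$ be the least integer with $2^kax_0\ge\lambda$, and let $\Lc_+$ consist of the filters with $j\ge k$. The squared moduli of the filters in $\Lc_+$ sum to $1-\chi(2^{-k}x/a)^2$. For the remaining filters they sum to at most $\chi(2^{-k}x/a)^2$. So Assumption~\ref{ass:sep} holds with $\lambda_0=ax_0$ and $Q=2x_1/x_0$. If $d(\Delta)<\infty$, then \eqref{eq:main} gives
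\[
w_N\le\max\{1,8x_0^{-1/2}\}\,\theta^{N-1}.
\]

Now let $d(\Delta)=\infty$, and fix $k,N\in\N$. Take $g,\lambda$ from Lemma~\ref{lem:narrow} with $\delta=\eps^{-3}$, and choose $a\in2^\Z$ with $2^k\le\lambda/a<2^{k+1}$. The map $x\mapsto(\psi(2^{-j}x))_{j\in\Z}$ is continuous from $(0,\infty)$ into $\ell^2$, and doubling $x$ shifts the index. It is therefore uniformly continuous in $\log x$. Hence the number $\eta$ in Lemma~\ref{lem:stall} tends to $0$ with $\eps$. Since $\norm g^2+\E(g)/a\le2^{k+2}$, we obtain
\[
w_N\ge2^{-k-2}\Big(1-\sup_{x\ge2^k}\chi(x)^2\Big)^N .
\]
Take $N$th roots, let $N\to\infty$, and then let $k\to\infty$. This shows $w_N^{1/N}\to1$. If $\psi$ has bounded support, the supremum vanishes for some $k$, and $w_N\ge2^{-k-2}$ for all $N$.

(b) Apply Lemma~\ref{lem:narrow} with $\eps=\frac16$ and put $a=\frac56\lambda$. The interval in the lemma is $(a,2a)$, and $\E(g)\le2a$. For the Shannon bank, $\norm{\Psi(x)-\Psi(\lambda)}^2$ vanishes on this interval and is at most $2$ elsewhere. Thus $\eta\le2e^{-\delta/144}$. In the stated range of $N$, Lemma~\ref{lem:stall} gives $W_N(g)\ge(5/7)^2>\frac12$. \qed

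\subsection{Proof of Proposition~\ref{prop:geometry}}\label{app:geometry}

(a) The Li--Yau inequality \cite{LY} gives $\partial_t\log p_t(x,y)\ge-k/(2t)$. So $t^{k/2}p_t(x,y)$ is nondecreasing. Integrate against $g(x)g(y)\ge0$.

(b) On $\Z$, we have $p_t(0,x)=e^{-s}I_{|x|}(s)$ with $s=2t$, where $I_{|x|}$ is the modified Bessel function. Put $y=I_{|x|}'/I_{|x|}>0$ and $v(s)=s(1-y(s))=-t\partial_t\log p_t(0,x)$. Bessel's equation gives
\[
v'=1-v(1+y)-x^2/s,\qquad v(0+)=-|x| .
\]
Since $v'<0$ wherever $v=1$, we have $v<1$ throughout. Thus $tp_t(0,x)$ is nondecreasing. The kernel of $(\Z/m\Z)^k$ is a sum of products of $k$ such kernels, so $t^kp_t$ is nondecreasing there.

(c) All constants depend only on $C_0$ and $k$. Let $K_t(x,y)$ be the right-hand side of \eqref{eq:upper}. Doubling gives
\[
V(x,r)\le C_0(1+\rho(x,y)/r)^kV(y,r).
\]
Summing over dyadic annuli shows that the integrals of $K_t$ in either variable are bounded by a constant. By Schur's test, the operators $K_t$ are uniformly bounded on $L^2$.

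The same summation shows that $p_{2t}(\cdot,y)$ has mass at most $\frac12$ outside the ball of radius $Br_t$ about $y$, for a large constant $B$. For $z$ in this ball, $K_t(x,z)\ge cK_t(x,y)$. Hence
\[
\int K_t(x,z)p_{2t}(z,y)\,d\mu(z)\ge\tfrac c2K_t(x,y)\ge\tfrac c2p_t(x,y).
\]
For $g\ge0$ this gives $0\le P_tg\le\frac2cK_tP_{2t}g$. Therefore $Z_g(2t)\le CZ_g(4t)$ for all $t>0$, and \eqref{eq:doubling} applies. \qed

\subsection{Proof of Corollary~\ref{cor:groups}}\label{app:groups}

Let $o$ be the identity of $\Gamma$.

(a) By Kesten's theorem \cite{Kesten}, $p_t(o,o)^{1/t}\to1$ if $\Gamma$ is amenable, and the spectrum of $\Delta$ is bounded away from $0$ otherwise. For a unit vector $g\ge0$, dropping the off-diagonal terms gives $Z_g(t)\ge p_t(o,o)$. So every $\lambda\in\sigma_+(\Delta)$ satisfies $e^{-t\lambda}\ge p_t(o,o)$ for all $t$. In the amenable case this forces $\lambda=0$, and Theorem~\ref{thm:cons} applies. In the other case, choose $\chi$ supported below the spectrum. Then all outputs vanish.

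(b) By Theorem~\ref{thm:converse}, we must decide when $d(\Delta)<\infty$. Let $q_j$ be the law of the simple random walk after $j$ steps. Then $p_t(o,\cdot)$ is the expectation of $q_J$, where $J$ is Poisson with mean proportional to $t$. Put $r_t=(1+t)^{1/2}$. Each positive or negative moment of $r_J/r_t$ is bounded uniformly in $t$.

If $\Gamma$ is virtually nilpotent, then $V(o,r)\asymp(1+r)^k$ for some $k$, and $q_j(x)\le Cr_j^{-k}\exp(-c\rho(o,x)^2/r_j^2)$ by \cite{HS}. This is at most
\[
C\max\Big\{\frac{r_j}{r_t},\frac{r_t}{r_j}\Big\}^{2k+1}r_t^{-k}\Big(1+\frac{\rho(o,x)}{r_t}\Big)^{-2k-1}.
\]
Averaging over $J$ gives \eqref{eq:upper}, so $d(\Delta)<\infty$.

If $\Gamma$ is not virtually nilpotent, Gromov's theorem in the form of \cite{DW} gives $V(o,r)\ge c_kr^k$ for every $k$. By Varopoulos' theorem \cite{VSC}, such a bound implies $q_j(o)\le C_kr_j^{-k}$. Thus $p_t(o,o)$ decays faster than every power of $t$. Taking $g=\one_{\{o\}}$ shows that $d(\Delta)=\infty$. \qed

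\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\emph{Upper bound.} The eigenvalues of $\Delta$ are at most $n$. A real unit vector of mean zero has oscillation at least $n^{-1/2}$, attained between the ends of a path with fewer than $n$ edges. So the nonzero eigenvalues exceed $n^{-2}$. Nonwindowed filters annihilate the constants, so we may take $\lambda_0=n^{-2}$. By \eqref{eq:main},
\[
W_N(f)\le8n^{3/2}\big(1-12600^{-d-2}\big)^{N-1}\norm f^2,
\]
which gives the upper bound.

\emph{The bound $ce^{cd}$.} Add the Shannon filters with $j<0$ to the bank of Theorem~\ref{thm:converse}(b). The resulting network is nonwindowed and has ratio $2$. Adding filters does not decrease $W_N$. Hence $N(G)\ge\frac17e^{d/144}$.

\emph{The bound $c\log n$.} Let $\psi(z)=e^{-z/2}(1-e^{-z})^{1/2}$ and $\psi_j(x)=\psi(2^jx)$, $j\in\Z$. Given $\lambda>\lambda_0$, choose $k$ with $\frac15<2^k\lambda\le\frac25$, and let $\Lc_+$ consist of the filters with $j<k$. We have $\sum_{j<k}\psi_j(x)^2=1-e^{-2^kx}$. Both $1-e^{-2/5}$ and $e^{-6/5}$ are below $\frac13$, so Assumption~\ref{ass:sep} holds with $Q=6$.

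We use the following case of Cowling's multiplier theorem \cite{Cowling}. If $P_t$ is a symmetric Markov semigroup and $b$ is bounded and holomorphic on the sector $|\arg z|<\pi/4$, with $b(0)=0$, then $b(\Delta)$ has norm at most $C\sup|b|$ on $L^{3/2}$, where $C$ is absolute.

On this sector, $\psi$ is holomorphic and $|\psi(z)|\le|z|^{1/2}e^{-\operatorname{Re}z/2}$. So all finite sums $\sum_j\pm\psi(2^jz)$ are uniformly bounded there. Averaging over the signs and using the inequalities of Khintchine and Minkowski, we obtain an absolute $B\ge2$ with
\[
\sum_j\norm{\psi_j(\Delta)h}_{3/2}^2\le B\norm h_{3/2}^2 .
\]
Let $f$ be the indicator of a vertex. Iterating gives $\sum_{|p|=\ell}\norm{U[p]f}_{3/2}^2\le B^\ell$. By H\"older's inequality, $\norm{\Pi h}^2\le n^{-1/3}\norm h_{3/2}^2$. Therefore
\[
1-W_N(f)=\sum_{|p|<N}\norm{\Pi U[p]f}^2\le n^{-1/3}B^N .
\]
Thus $W_N(f)\le\frac12$ requires $N\ge1$ and $(2B)^N\ge n^{1/3}$. \qed

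\subsection{Proof of Theorem~\ref{thm:tree}}\label{app:tree}

Choose an integer $q\ge3$ with $(q-1)^2\ge q^{2-\eps}$, and put $b=1/(q-1)$ and $\lambda=1-b$. For $r\ge2$, consider the tree with levels $0,\dots,r$ in which the root has one child and each vertex on levels $1,\dots,r-1$ has $q$ children. It has $n\le2q^{r-1}$ vertices. Give the edges into level $r$ the weight $\lambda/2$, and all other edges the weight $1$.

Let $\varphi_0=b^k$ on level $k<r$, and $\varphi_0=-s$ on level $r$, where $s=b^{r-1}$. Then $\Delta\varphi_0=\lambda\varphi_0$. At the root and at the leaves this is immediate, and at all other vertices it is the identity
\[
(1-1/b)+q(1-b)=\lambda .
\]
As $\norm{\varphi_0}\ge1$, the unit eigenvector $\varphi=\varphi_0/\norm{\varphi_0}$ satisfies $|\varphi|\le\varphi+2s$. Hence, for every $h$,
\begin{equation}\label{eq:overlap}
|\ip{h,\varphi}|\le\ip{|h|,|\varphi|}\le|\ip{|h|,\varphi}|+2s\sqrt n\,\norm{\Pi|h|}.
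\end{equation}

Put $v_N=(\sum_{|p|=N}|\ip{U[p]\varphi,\varphi}|^2)^{1/2}$, so that $v_0=1$ and $v_N^2\le W_N(\varphi)$. Since $\varphi$ is an eigenvector with $\lambda>0$, each layer satisfies $\sum_j|\ip{\psi_j(\Delta)g,\varphi}|^2=|\ip{g,\varphi}|^2$. Apply \eqref{eq:overlap} to $h=\psi_j(\Delta)U[p]\varphi$ and take the $\ell^2$-norm over $j$ and $p$. This gives
\[
v_N\le v_{N+1}+2s\sqrt n\,\big(W_{N+1}(\varphi)-W_{N+2}(\varphi)\big)^{1/2}.
\]
The differences on the right sum to at most $1$. Summing over the layers and applying the Cauchy--Schwarz inequality, we get $v_N\ge1-2s\sqrt{nN}$. Finally,
\[
s^{-2}\ge q^{(2-\eps)(r-1)}\ge n^{2-\eps}/4 .
\]
For $N\le n^{1-\eps}/200$ we conclude that $W_N(\varphi)\ge(1-2/\sqrt{50})^2>\frac12$. \qed

\end{document}
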